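\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{H\arabic{hypothesis}}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\law}{Law}

\title{A short proof of the Lagrangian small noise limit\\ for Entropic Variational Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
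Cosenza and Nenna proved that the path space entropy formulation of quadratic variational mean-field games $\Gamma$-converges to the deterministic one as the noise vanishes. We give a short proof under the same hypotheses. The initial law has finite entropy and second moment, and either the costs are sums of convex local terms with power growth and continuous nonlocal terms, or there is no running cost and a terminal law with finite entropy and second moment is prescribed. In the first case we obtain the recovery sequence by adding a Brownian motion to the limit path. In the second we also resample the endpoint and use the data processing inequality. The entropy estimates follow from the duality formula for relative entropy and the Cameron--Martin theorem, with no use of the static transport problem.
\end{abstract}

\noindent{\footnotesize\textbf{AMS-Subject Classification}. 49N80, 49J45, 49Q22.}

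\tableofcontents

\section{Introduction}

Mean-Field Games \cite{LL,HMC} model equilibria in a continuum of interacting agents. When the game is potential and the Hamiltonian is quadratic, equilibria can be sought by minimizing a functional of the law $Q$ of a typical trajectory. This law is a probability measure on $\Omega=C([0,1];\R^d)$, with time marginals $Q_t$ and a prescribed initial marginal $Q_0=\rho_0$. For deterministic agents the functional is \cite{BCS}
\[
\cL_0(Q)=\cK(Q)+\int_0^1F(Q_t)\,dt+G(Q_1),
\]
where $\cK(Q)$ is the mean kinetic action, and $F$ and $G$ are the running and terminal costs. For agents subject to a noise of diffusivity $\nu>0$, Benamou, Carlier, Di Marino and Nenna \cite{BCDN} showed that the corresponding functional is
\[
\cL_\nu(Q)=\nu H(Q|R^\nu)+\int_0^1F(Q_t)\,dt+G(Q_1),
\]
where $H(\cdot|R^\nu)$ is the entropy relative to the reversible Wiener measure.

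The limit $\nu\to0$ was first studied for the Schr\"odinger problem, in which $F=0$ and $G$ fixes the terminal law \cite{Mik}. L\'eonard \cite{Leo} obtained $\Gamma$-convergence on path space from large deviations, allowing the terminal constraint to move with $\nu$. Carlier, Duval, Peyr\'e and Schmitzer \cite{CDPS} treated the static problem with fixed marginals by a block approximation. Baradat and Monsaingeon \cite{BM} developed dynamical arguments on the torus. Building on the last two works, Cosenza and Nenna \cite{CN} proved that $\cL_\nu$ $\Gamma$-converges to $\cL_0$. The purpose of this paper is to simplify the proof of that theorem, which is the main result of \cite{CN}. We do not revisit their Eulerian results.

We keep their assumptions, which are stated in full in Section \ref{sec:hyp}:
\begin{itemize}
\item[(\ref{hyp:initial})] $\rho_0$ has finite second moment and finite entropy;
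\item[(\ref{hyp:mfg})] each of $F,G$ is the sum of a nonnegative convex local energy with power growth and a nonnegative term which is $W_2$-continuous and narrowly lower semicontinuous;
\item[(\ref{hyp:eot})] $F=0$, and $G$ forces $Q_1$ to equal a given $\rho_1$ with finite second moment and finite entropy.
\end{itemize}

\begin{theorem}[{\cite[Theorem 1.3]{CN}}]\label{th:main}
Assume \ref{hyp:initial} together with one of \ref{hyp:mfg}, \ref{hyp:eot}. Then $\cL_\nu$ $\Gamma$-converges to $\cL_0$ as $\nu\to0$, for the narrow topology of $\cP(\Omega)$.
\end{theorem}

As in \cite{CN}, the recovery sequences also converge in the Wasserstein distance $W_2$ on path space.

Let us describe the proof and compare it with that of \cite{CN}, the only earlier one we know. The main work is in the upper bound. There, each path is perturbed by a Brownian bridge, and the entropy is disintegrated over the two endpoints. A bridge does not move the endpoints, so their joint law has to be regularized beforehand, and the regularization has to be lifted to paths with control of $\cK$. This is done by one construction under \ref{hyp:mfg}, and by another, based on the static $\Gamma$-limit of \cite{CDPS}, under \ref{hyp:eot}.

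We add the noise first and repair the terminal marginal afterwards, if it is constrained. Let $X$ have law $Q$, let $B$ be an independent Brownian motion, and put
\begin{equation}\label{e:Y}
Y_t=X_t+\sqrt\nu\,B_t .
\end{equation}
By the Cameron--Martin theorem and convexity, $\nu H(\law(Y)|R^\nu)\le\cK(Q)+\nu\ent(\rho_0)$. By Jensen's inequality, the local costs do not increase. This settles \ref{hyp:mfg}. Under \ref{hyp:eot}, we draw a new point $V$ from the conditional law of $X_1$ given $Y_1$, and put
\begin{equation}\label{e:Z}
Z_t=Y_t+t(V-Y_1).
\end{equation}
Then $Z_1=V$ has law exactly $\rho_1$, and the data processing inequality shows that the correction costs at most $O(\sqrt\nu)$. No endpoint coupling has to be regularized and no stability result for $\cK$ is needed. For the lower bound, we test the entropy with the maximum of finitely many affine functionals of the path. This replaces the exponential moment estimate for the discretized action \cite[Lemma 3.3]{BM} used in \cite{CN}.

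The ingredients have clear precedents, and our contribution is the way they are combined. Under \ref{hyp:mfg}, the two successive perturbations of \cite[Proposition 4.13]{CN} produce precisely the law of \eqref{e:Y}, so only the estimate is different. Adding an independent Brownian motion is a standard device in stochastic control; compare the Gaussian mollification of the terminal constraint in \cite[Corollary 2.7]{BLT}. Changing a marginal by a Markov kernel and invoking data processing is the \emph{shadow} construction of Eckstein and Nutz \cite[Lemma 3.2]{EN1}, of which Lemma \ref{lem:endpoint} is a path space version. They also blur a marginal and then restore it, by quantization rather than noise, in \cite[Proposition 3.1]{EN2}. Corrections that are affine in time, as in \eqref{e:Z}, appear in \cite{Bar} and \cite[Proposition 4.11]{CN}. Finally, using finitely many exponential tilts is classical for large deviation upper bounds \cite[Section 4.5]{DZ}; see \cite[Section 6]{BZ} for a recent use with relative entropies.

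Section \ref{sec:pre} contains the definitions and the standard facts we need. Theorem \ref{th:main} is proved in Section \ref{sec:lagr}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
For a Polish space $E$, $\cP(E)$ is the set of Borel probability measures on $E$. Narrow convergence means convergence against bounded continuous functions. When $E$ is $\R^d$, or $\Omega$ with the supremum norm, $\cP_2(E)$ is the subset of measures with finite second moment and $W_2$ is the quadratic Wasserstein distance. We identify an absolutely continuous measure on $\R^d$ with its density, and write $M(\mu)=\int|x|^2d\mu$. The heat kernel is $\tau_s(x)=(2\pi s)^{-d/2}e^{-|x|^2/(2s)}$, with $\tau_0=\delta_0$.

Let $AC^2\subset\Omega$ be the set of absolutely continuous paths with derivative in $L^2$. We set
\[
k(\omega)=\begin{cases}\frac12\int_0^1|\dot\omega_t|^2dt&\text{if }\omega\in AC^2,\\+\infty&\text{otherwise,}\end{cases}
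\qquad\qquad
\cK(Q)=\int_\Omega k\,dQ.
\]
Since $\|\omega\|_\infty\le|\omega_0|+\sqrt{2k(\omega)}$, we have $Q\in\cP_2(\Omega)$ whenever $M(Q_0)$ and $\cK(Q)$ are finite.

\subsection{Relative Entropy}
For $p,r\in\cP(E)$, let $H(p|r)=\int\log\frac{dp}{dr}\,dp\in[0,+\infty]$ if $p\ll r$, and $H(p|r)=+\infty$ otherwise. Our main tool is the duality formula \cite[Lemma 1.4.3]{DE}
\begin{equation}\label{e:dual}
H(p|r)=\sup\Big\{\int f\,dp-\log\int e^f\,dr\ :\ f\text{ bounded and measurable}\Big\}.
\end{equation}
It contains the \emph{data processing inequality}: if $T$ is a Markov kernel on $E$ and $pT=\int T(x,\cdot)\,dp(x)$, then
\begin{equation}\label{e:dpi}
H(pT|rT)\le H(p|r).
\end{equation}
To see this, apply \eqref{e:dual} to $Tf(x)=\int f(y)\,T(x,dy)$ and use Jensen's inequality $e^{Tf}\le T(e^f)$.

We also need to change reference measure. If $r'=g\,r$ is a probability measure and $\log g\in L^1(p)$, then
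\begin{equation}\label{e:change}
H(p|r)=H(p|r')+\int\log g\,dp.
\end{equation}
Indeed $g>0$ $p$-a.e., so $p\ll r$ if and only if $p\ll r'$, and in that case $\frac{dp}{dr}=g\frac{dp}{dr'}$.

For $\mu\in\cP_2(\R^d)$, let $\ent(\mu)=\int\mu\log\mu\,dx$ if $\mu\ll dx$, and $\ent(\mu)=+\infty$ otherwise. Comparison with the probability density $e^{-\pi|x|^2}$ shows that the negative part of $\mu\log\mu$ is integrable and that
\begin{equation}\label{e:entlow}
\ent(\mu)\ge-\pi M(\mu).
\end{equation}
In particular $\log\mu\in L^1(\mu)$ when $\ent(\mu)<+\infty$.

\subsection{Reversible Wiener measure}
Throughout, $B$ is a standard Brownian motion in $\R^d$. Let $R^{\nu,x}=\law(x+\sqrt\nu B)$ and $R^\nu=\int R^{\nu,x}dx$. The measure $R^\nu$ is infinite. Following \cite{CN}, for $Q\in\cP(\Omega)$ with $Q_0\in\cP_2(\R^d)$ we define
\[
H(Q|R^\nu)=H\big(Q\,\big|\,e^{-\pi|\omega_0|^2}R^\nu\big)-\pi M(Q_0).
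\]

The Cameron--Martin theorem \cite[Chapter VIII]{RY} states that, for $\omega\in AC^2$, the law of $\omega+\sqrt\nu B$ has density $\eta\mapsto\exp\big(\frac1\nu\int_0^1\dot\omega_t\cdot d\eta_t-\frac1\nu k(\omega)\big)$ with respect to $R^{\nu,\omega_0}$. The stochastic integral has mean $2k(\omega)$ under the shifted law, hence
\begin{equation}\label{e:CM}
\nu H\big(\law(\omega+\sqrt\nu B)\,\big|\,R^{\nu,\omega_0}\big)=k(\omega).
\end{equation}

\subsection{Hypotheses and Functionals}\label{sec:hyp}
The data are a measure $\rho_0$ and two functionals $F,G:\cP_2(\R^d)\to[0,+\infty]$.

\begin{hypothesis}[Initial condition]\label{hyp:initial}
$\rho_0\in\cP_2(\R^d)$ and $\ent(\rho_0)<+\infty$.
\end{hypothesis}

\begin{hypothesis}[Mean-Field Games]\label{hyp:mfg}
$F=F_1+F_2$, where $F_2:\cP_2(\R^d)\to[0,+\infty)$ is $W_2$-continuous and narrowly lower semicontinuous, and
\[
F_1(\mu)=\int_{\R^d}L(\mu(x))\,dx\quad\text{if }\mu\ll dx,\qquad F_1(\mu)=+\infty\quad\text{otherwise}.
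\]
The function $L:[0,+\infty)\to[0,+\infty)$ is convex and continuous, and for some $q>1$ and $c>0$
\begin{equation}\label{e:growth}
c^{-1}s^q-cs\le L(s)\le c(s^q+s)\qquad\text{for all }s\ge0.
\end{equation}
The functional $G=G_1+G_2$ has the same form, with its own $L$, $q$ and $c$.
\end{hypothesis}

\begin{hypothesis}[Entropic optimal transport]\label{hyp:eot}
$F=0$, and there is $\rho_1\in\cP_2(\R^d)$ with $\ent(\rho_1)<+\infty$ such that $G(\rho_1)=0$ and $G(\mu)=+\infty$ for $\mu\ne\rho_1$.
\end{hypothesis}

For $Q\in\cP_2(\Omega)$ let $C(Q)=\int_0^1F(Q_t)\,dt+G(Q_1)$. We put $C=+\infty$ outside $\cP_2(\Omega)$, a convention which has no effect on the functionals below (see Remark \ref{rem:comp}). If $Q_0=\rho_0$, we define
\[
\cL_0(Q)=\cK(Q)+C(Q),\qquad\cL_\nu(Q)=\nu H(Q|R^\nu)+C(Q)\quad(\nu>0).
\]
Both are set to $+\infty$ if $Q_0\neq\rho_0$.

It is convenient to start the reference process from $\rho_0$. Let
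\[
R^\nu_{\rho_0}=\int R^{\nu,x}d\rho_0(x),\qquad\cH_\nu(Q)=\nu H(Q|R^\nu_{\rho_0})\ge0.
\]
Under \ref{hyp:initial}, formula \eqref{e:change} with $g(\omega)=\rho_0(\omega_0)e^{\pi|\omega_0|^2}$ gives
\begin{equation}\label{e:L}
\cL_\nu(Q)=\cH_\nu(Q)+\nu\ent(\rho_0)+C(Q)\qquad\text{if }Q_0=\rho_0.
\end{equation}

Under either \ref{hyp:mfg} or \ref{hyp:eot}, \emph{$F$ and $G$ are narrowly lower semicontinuous on $\cP_2(\R^d)$}. Only the local terms need the following standard argument. If $\mu_n\to\mu$ narrowly and $F_1(\mu_n)$ is bounded, then $(\mu_n)$ is bounded in $L^q$ by \eqref{e:growth}, so $\mu_n\rightharpoonup\mu$ in $L^q$. On nonnegative functions in $L^q$, the functional $u\mapsto\int L(u)\,dx$ is convex, and it is strongly lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous.

\section{Lagrangian limit}\label{sec:lagr}
We assume \ref{hyp:initial} throughout this section. Theorem \ref{th:main} is the conjunction of Propositions \ref{prop:lower} and \ref{prop:upper}; when $\cL_0(Q)=+\infty$, the constant sequence is a recovery sequence.

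\subsection{Lower bound and compactness}

\begin{lemma}\label{lem:lower}
There are bounded continuous functions $\phi_N\ge0$ on $\Omega$, increasing pointwise to $k$, such that for all $N\ge1$, $\nu>0$ and $Q\in\cP(\Omega)$
\begin{equation}\label{e:lower}
\cH_\nu(Q)\ge\int\phi_N\,dQ-\nu\log N.
\end{equation}
\end{lemma}

\begin{proof}
For a step function $h=\sum_i a_i\mathbf 1_{[t_{i-1},t_i)}$ on $[0,1)$ with values in $\R^d$, consider the continuous functions on $\Omega$
\[
I_h(\omega)=\sum_i a_i\cdot(\omega_{t_i}-\omega_{t_{i-1}}),\qquad\ell_h(\omega)=I_h(\omega)-\tfrac12\|h\|_{L^2}^2.
\]
We have $\sup_h\ell_h=k$. Indeed, if $\omega\in AC^2$ then $\ell_h(\omega)=k(\omega)-\frac12\|h-\dot\omega\|_{L^2}^2$, and step functions are dense in $L^2$. Conversely, if $\sup_h\ell_h(\omega)<+\infty$, the linear form $h\mapsto I_h(\omega)$ is bounded for the $L^2$ norm, so it is represented by some $v\in L^2$. The choice $h=a\mathbf 1_{[0,t)}$ gives $\omega_t-\omega_0=\int_0^tv$, so $\omega\in AC^2$.

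By continuity, it suffices to take the supremum over step functions with rational $a_i$ and $t_i$. Enumerate them as $h_1=0,h_2,h_3,\dots$ and let
\[
\phi_N=\min\Big\{N,\ \max_{j\le N}\ell_{h_j}\Big\}.
\]
Under $R^\nu_{\rho_0}$, the variable $I_h$ is a centered Gaussian of variance $\nu\|h\|_{L^2}^2$, so $e^{\ell_h/\nu}$ has mean $1$. Bounding the maximum by the sum, we get $\int e^{\phi_N/\nu}dR^\nu_{\rho_0}\le N$. Now \eqref{e:lower} is \eqref{e:dual} with $f=\phi_N/\nu$.
\end{proof}

\begin{proposition}\label{prop:lower}
Assume \ref{hyp:mfg} or \ref{hyp:eot}. If $\nu_n\to0$ and $Q^n\to Q$ narrowly, then $\liminf_n\cL_{\nu_n}(Q^n)\ge\cL_0(Q)$.
\end{proposition}

\begin{proof}
Passing to a subsequence, we may assume that $\cL_{\nu_n}(Q^n)$ is bounded. Then $Q^n\in\cP_2(\Omega)$ and $Q^n_0=\rho_0$. Since $Q^n_t\to Q_t$ narrowly for each $t$, also $Q_0=\rho_0$. Apply \eqref{e:lower} to $Q^n$, and let first $n\to\infty$ and then $N\to\infty$. By monotone convergence,
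\[
\liminf_n\cH_{\nu_n}(Q^n)\ge\cK(Q).
\]
In particular $\cK(Q)<+\infty$, so $Q\in\cP_2(\Omega)$. The lower semicontinuity of $F,G$ and Fatou's lemma give $\liminf_nC(Q^n)\ge C(Q)$. We conclude by \eqref{e:L}.
\end{proof}

\begin{remark}[Compactness]\label{rem:comp}
Although this is not needed for the two $\Gamma$-convergence inequalities, \eqref{e:dual} also gives equicoercivity. Let $[\omega]$ be the $\frac14$-H\"older seminorm. Since $[B]<+\infty$ almost surely, Fernique's theorem \cite[Theorem 2.8.5]{Bog} provides $a>0$ with $b=\E e^{a[B]^2}<+\infty$. Testing \eqref{e:dual} with truncations of $a[\omega]^2/\nu$ yields
\[
a\int[\omega]^2\,dQ\le\cH_\nu(Q)+\nu\log b.
\]
Thus $Q_0=\rho_0$ and $\cH_\nu(Q)<+\infty$ imply $Q\in\cP_2(\Omega)$, as finiteness of $\cK$ does. This justifies our convention on $C$. Moreover $|\omega_0|^2+[\omega]^2$ has compact sublevel sets in $\Omega$, so every sequence with $\nu_n\to0$ and $\sup_n\cL_{\nu_n}(Q^n)<+\infty$ is tight.
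\end{remark}

\subsection{Upper bound}
We prove one lemma for each of the operations \eqref{e:Y} and \eqref{e:Z}. The second is needed only under \ref{hyp:eot}.

\begin{lemma}[Adding noise]\label{lem:noise}
Let $Q_0=\rho_0$ and $\cK(Q)<+\infty$. Let $X$ have law $Q$ and be independent of $B$, and let $P^\nu=\law(X+\sqrt\nu B)$. Then
\[
P^\nu_t=Q_t*\tau_{\nu t},\qquad W_2(P^\nu,Q)\le2\sqrt{d\nu},\qquad\cH_\nu(P^\nu)\le\cK(Q).
\]
\end{lemma}

\begin{proof}
The first claim follows from independence, and the second from Doob's inequality $\E\|B\|_\infty^2\le4d$. Let $f$ be bounded and measurable on $\Omega$. By \eqref{e:dual} and \eqref{e:CM}, for every $\omega\in AC^2$,
\[
\E f(\omega+\sqrt\nu B)\le\frac{k(\omega)}\nu+\log\int e^f\,dR^{\nu,\omega_0}.
\]
Integrating against $Q$ and using the concavity of the logarithm, we find
\[
\int f\,dP^\nu\le\frac{\cK(Q)}\nu+\log\int e^f\,dR^\nu_{\rho_0}.
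\]
The third claim follows from \eqref{e:dual}.
\end{proof}

\begin{lemma}[Resampling the endpoint]\label{lem:endpoint}
Let $\mu,\mu'\in\cP_2(\R^d)$ have finite entropy, and let $\kappa$ be a Markov kernel on $\R^d$ with $\mu\kappa=\mu'$. Let $Y$ be a random path with $Y_0\sim\rho_0$ and $Y_1\sim\mu$. Let $V$ have conditional law $\kappa(Y_1,\cdot)$ given $Y$, and set $Z_t=Y_t+t(V-Y_1)$. Then
\[
\cH_\nu(\law Z)\le\cH_\nu(\law Y)+\nu\big(\ent(\mu')-\ent(\mu)\big)+\tfrac12\E\big[|V-Y_0|^2-|Y_1-Y_0|^2\big].
\]
\end{lemma}

\begin{proof}
For $m\in\{\mu,\mu'\}$, let $S^m$ be the law of
\begin{equation}\label{e:bridge}
t\longmapsto(1-t)\xi_0+t\xi_1+\sqrt\nu\,(B_t-tB_1),
\end{equation}
where $(\xi_0,\xi_1)$ has density $\rho_0(x)m(y)$ and is independent of $B$. The process $(B_t-tB_1)_t$ is independent of $B_1$. Hence $R^\nu_{\rho_0}$ is the law of the same expression when $(\xi_0,\xi_1)$ has density $\rho_0(x)\tau_\nu(y-x)$ instead. As $\xi_0,\xi_1$ are the endpoints of the path \eqref{e:bridge}, it follows that
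\[
\frac{dS^m}{dR^\nu_{\rho_0}}(\omega)=\frac{m(\omega_1)}{\tau_\nu(\omega_1-\omega_0)}.
\]
If $P_0=\rho_0$ and $P_1=m$, the logarithm of this density is in $L^1(P)$, and \eqref{e:change} gives
\begin{equation}\label{e:split}
\cH_\nu(P)=\nu H(P|S^m)+\nu\ent(m)+\frac12\int|\omega_1-\omega_0|^2dP+\frac{d\nu}2\log(2\pi\nu).
\end{equation}

Let $T$ be the Markov kernel on $\Omega$ which, given $\omega$, draws $v\sim\kappa(\omega_1,\cdot)$ and returns the path $t\mapsto\omega_t+t(v-\omega_1)$. It sends $\law Y$ to $\law Z$. In \eqref{e:bridge}, it just replaces $\xi_1$ by a sample from $\kappa(\xi_1,\cdot)$, so it sends $S^\mu$ to $S^{\mu'}$. By \eqref{e:dpi},
\[
H(\law Z|S^{\mu'})\le H(\law Y|S^\mu).
\]
Since $Z_0=Y_0$ and $Z_1=V\sim\mu'$, the result follows by writing \eqref{e:split} for $\law Z$ and for $\law Y$.
\end{proof}

\begin{proposition}\label{prop:upper}
Assume \ref{hyp:mfg} or \ref{hyp:eot}, and let $\cL_0(Q)<+\infty$. There are $Q^\nu\in\cP_2(\Omega)$, $\nu>0$, such that
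\[
W_2(Q^\nu,Q)\le3\sqrt{d\nu}\qquad\text{and}\qquad\limsup_{\nu\to0}\cL_\nu(Q^\nu)\le\cL_0(Q).
\]
\end{proposition}

\begin{proof}
Let $Y=X+\sqrt\nu B$ and $P^\nu=\law Y$ be as in Lemma \ref{lem:noise}.

\emph{Case \ref{hyp:mfg}.} Take $Q^\nu=P^\nu$. By Lemma \ref{lem:noise} and \eqref{e:L}, it suffices to show that $\limsup_{\nu\to0}C(P^\nu)\le C(Q)$. For a probability density $u$, Jensen's inequality gives $L(u*\tau_s)\le L(u)*\tau_s$. Integrating in space, we obtain
\[
F_1(P^\nu_t)\le F_1(Q_t)\quad\text{for all }t,\qquad G_1(P^\nu_1)\le G_1(Q_1).
\]
By dominated convergence, $(\nu,t)\mapsto\law(X_t+\sqrt\nu B_t)$ is $W_2$-continuous on $[0,1]^2$. Its composition with $F_2$ is then uniformly continuous, so $F_2(P^\nu_t)\to F_2(Q_t)$ uniformly in $t$. Likewise $G_2(P^\nu_1)\to G_2(Q_1)$.

\emph{Case \ref{hyp:eot}.} Here $X_1\sim\rho_1$, and $Y_1$ has law $\mu=\rho_1*\tau_\nu$. The density $\mu$ is positive and bounded, and $M(\mu)=M(\rho_1)+d\nu$. So $\ent(\mu)$ is finite, and $-\ent(\mu)\le\pi(M(\rho_1)+d\nu)$ by \eqref{e:entlow}. Let
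\[
\kappa(y,dv)=\frac{\tau_\nu(y-v)\,\rho_1(v)}{\mu(y)}\,dv
\]
be the conditional law of $X_1$ given $Y_1=y$, so that $\mu\kappa=\rho_1$. Define $V$ and $Z$ as in Lemma \ref{lem:endpoint} and take $Q^\nu=\law Z$. The pair $(Y_1,V)$ has the same law as $(Y_1,X_1)$. Therefore $Q^\nu$ has marginals $\rho_0$ and $\rho_1$ at times $0$ and $1$, and
\[
\E\|Z-Y\|_\infty^2=\E|V-Y_1|^2=d\nu.
\]
Together with Lemma \ref{lem:noise}, this gives $W_2(Q^\nu,Q)\le3\sqrt{d\nu}$, and $C(Q^\nu)=0$. Moreover, by the Cauchy--Schwarz inequality,
\[
\tfrac12\E\big[|V-Y_0|^2-|Y_1-Y_0|^2\big]=-\frac{d\nu}2+\E\big[Y_0\cdot(Y_1-V)\big]\le\sqrt{d\nu M(\rho_0)}.
\]
Combining \eqref{e:L} with Lemmas \ref{lem:endpoint} and \ref{lem:noise}, we arrive at
\[
\cL_\nu(Q^\nu)\le\cK(Q)+\sqrt{d\nu M(\rho_0)}+\nu\big(\ent(\rho_0)+\ent(\rho_1)+\pi M(\rho_1)+\pi d\nu\big).
\]
The right hand side tends to $\cK(Q)=\cL_0(Q)$.
\end{proof}

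\begin{remark}
The upper bound in \eqref{e:growth} was never used. The proof only needs $F_1$ and $G_1$ to be nonnegative, narrowly lower semicontinuous and nonincreasing under convolution with $\tau_s$. For instance, either of them may vanish identically, or be the indicator of a density constraint $\mu\le1$.
\end{remark}

\end{document}
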